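# Optimal and Person-Free Calibration from Human Response Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rasch model is valued in item response theory because its item parameters can be estimated without knowing the abilities of the respondents. The sampling distribution of the estimates nevertheless depends on those abilities, even after differentially private noise is added. We ask how weak this dependence can be made, and answer the question up to a constant in the exponent.

Suppose that each of $n$ persons answers each of $m$ items with probability $p$, where $mp\ge1$ and $np\gtrsim\log m$. We construct an estimator with the optimal entrywise error $O(\sqrt{\log m/(np)})$ for which changing *all* $n$ abilities changes the probability of *every* event by a factor of at most $1+e^{-cnp}$. Conversely, a release whose dependence on the abilities is below $e^{-Cnp}$ carries essentially no information about the items. For complete response data, we also give a simple algorithm that hides the abilities in this sense and is differentially private at the same time.

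## 1 INTRODUCTION

Item response theory seeks to separate the properties of a test from those of the people who take it. In the model of Rasch (1960), person $l$ with ability $\theta_l$ answers item $i$ with difficulty $\beta_i$ correctly with probability

$$\Pr(X_{li}=1)=\sigma(\theta_l-\beta_i),\qquad \sigma(t)=\frac1{1+e^{-t}}.\tag{1}$$

If a person solves exactly one of two items, the chance that it is the first does not involve her ability. Item calibration under this model is therefore called *sample-free* or *person-free* (Wright, 1968).

The spectral algorithm of Nguyen and Zhang (2022) exploits this cancellation through the counts $Y_{ij}$ of persons who solve item $i$ and fail item $j$. Nguyen and Zhang (2023) proved an entrywise guarantee for it and made it differentially private by adding noise to the counts. Their work raises a question that we have not seen asked. Can the cancellation that makes the algorithm accurate also provide privacy, so that the *distribution* of the published estimate is free of the abilities?

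**The Spectral Estimate Is Not Person-Free.** Take two items with $\beta=0$, complete data, and all abilities equal to $t$. The spectral estimate is $\hat\beta_1=\frac12\log(Y_{21}/Y_{12})$, and the delta method gives

$$\sqrt n\,\hat\beta_1\Rightarrow \mathcal N\big(0,\,1/(2\sigma'(t))\big).$$

The dependence on $t$ survives as $n\to\infty$. With a fixed privacy budget, the private algorithm adds noise of order one to counts that fluctuate on the scale $\sqrt n$, so it has the same limit.

**Privacy for a Cohort.** Schools, clinics and countries often calibrate a common item bank separately. An observer who knows the bank can compare a local calibration with the truth and learn about the local cohort from the size of the errors. Differential privacy limits the influence of one row, and deliberately lets such collective information through.

**Our Contributions.**

- In Sections 3.1 and 3.2, we convert sparse responses from an unknown cohort into responses from a prescribed cohort. The conversion loses a constant factor in sample size and has exponentially small *relative* error at every outcome. This yields a rate-optimal estimator with privacy parameter $e^{-cnp}$.
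- In Section 3.3, we show that the order of this exponent is optimal. At level $e^{-Cnp}$, no useful release exists.
- In Section 4, we combine the guarantee with user-level differential privacy for complete data.

## 2 PROBLEM DESCRIPTION & PERSON-FREE RELEASES

We use the sampling model of Nguyen and Zhang (2023), with $m\ge2$. Each entry of $X\in\{0,1,*\}^{n\times m}$ is observed independently with probability $p$. Observed entries are independent and follow (1). For a fixed $B>0$, the parameters range over

$$\Theta=[-B,B]^n,\qquad \mathcal B=\{\beta\in[-B,B]^m:\ \textstyle\sum_i\beta_i=0\}.$$

The abilities are arbitrary and are not assumed to be drawn from a population. All response probabilities lie in $[\gamma,1-\gamma]$, where $\gamma=\sigma(-2B)$. Algorithms may use $B$ and $p$, and constants depend only on $B$ unless stated otherwise. A *release* is a randomized function of $X$.

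**Definition 2.1.** A release $Z$ is *$(\epsilon,\delta)$-person-free* if, for all $\beta\in\mathcal B$, all $\theta,\theta'\in\Theta$ and all events $E$,

$$\Pr\nolimits_{\theta,\beta}(Z\in E)\le e^{\epsilon}\Pr\nolimits_{\theta',\beta}(Z\in E)+\delta.$$

The vectors $\theta$ and $\theta'$ may differ in every coordinate. The observer may know $\beta$, but does not see $X$ or its pattern of missing entries.

This is a guarantee of Pufferfish type (Kifer and Machanavajjhala, 2014). Treating a parameter of the data distribution as the secret follows Kawamoto and Murakami (2019) and Zhang et al. (2022).

## 3 OPTIMAL PERSON-FREE ESTIMATION

### 3.1 Replacing the Cohort

Our main result says that any cohort can impersonate any other. For reference abilities $\vartheta\in[-B,B]^N$, let $G_{\vartheta,\beta}$ be the law of a complete $N\times m$ response matrix under (1). The symbol $\perp$ denotes a refusal to answer.

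**Theorem 3.1.** *There are constants $c_1,c_2,C_1>0$ such that the following holds when $mp\ge1$ and $np\ge C_1\log m$. Let $N=\lfloor c_1np\rfloor$ and fix $\vartheta\in[-B,B]^N$. Algorithm 1 returns $\tilde X\in\{0,1\}^{N\times m}\cup\{\perp\}$ with*

$$\left|\frac{\Pr_{\theta,\beta}(\tilde X=x)}{G_{\vartheta,\beta}(x)}-1\right|\le e^{-c_2np}$$

*for every $\theta\in\Theta$, $\beta\in\mathcal B$ and $x\in\{0,1\}^{N\times m}$.*

> **Algorithm 1: The Cohort Replacement Algorithm**
>
> **Input:** Response data $X$ and reference abilities $\vartheta$.
>
> 1. Arrange the data into one queue per item, serving blocks of constantly many responses (Appendix A.1). Return $\perp$ if a block is ever requested from an empty queue.
> 2. Run a constant number of spectral power iterations on fresh blocks to obtain a pilot estimate $b$ (Appendix A.2).
> 3. Generate the entries $\tilde X_{ti}$ one at a time with the recursive procedure $\mathsf{Entry}(t,i)$ (Appendix A.3).

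With dense data, one could keep a fixed number of disagreements on each pair of items, as we do in Section 4. When $np^2\ll1$, most pairs have no common respondent. Pooling the comparisons of item $i$ over different partners brings the abilities back, because they determine which partners produce a disagreement.

We instead embed item $i$ and a uniformly random partner in a larger block of responses by one person. The block is rarely constant, and conditioning on its score removes the ability. A batch of blocks then gives a bounded estimate of $\beta_i-b_i$ whose bias is a small, known power series in the errors $\beta_j-b_j$. We cancel the bias exactly by sampling one monomial and estimating it recursively. The recursion is subcritical, so each entry of $\tilde X$ costs $O(1)$ responses on average.

Several ingredients are borrowed. We use the Bernoulli factory of Nacu and Peres (2005), whose paper also contains the device of sampling a term of a series. Truncating a recursion with an oracle is a standard argument in perfect simulation (Huber, 2016). The closest algorithm we know is due to Fotakis et al. (2022). They combine a pilot estimate with coupling from the past to draw one exact sample from the Bradley–Terry weights, using polynomially many comparisons.

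Earlier distributional results for the Rasch model retain the abilities. Liese et al. (2016) prove asymptotic equivalence to a Gaussian experiment that still involves the ability distribution. Yang and Ma (2024) approximate the linear term of their estimator by a normal law, with additive error of order $m^{5/4}/\sqrt{np}$ and a covariance that depends on the cohort.

Theorem 3.1 is also stronger than a reduction in total variation, the usual standard for comparing statistical models (see Lou et al., 2024). Each matrix $x$ has probability $e^{-\Theta(mnp)}$, so an additive error of $e^{-cnp}$ would not control the ratio in the theorem. The relative bound is what allows $\delta=0$ below.

### 3.2 Entrywise Error and Top-$K$ Recovery

Let $\Delta_K$ be the gap between the $K$-th and $(K+1)$-th largest coordinates of $\beta$.

**Theorem 3.2.** *There are constants $c,C>0$ such that, if $mp\ge1$ and $np\ge C\log m$, some $(e^{-cnp},0)$-person-free estimator satisfies*

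$$\|\hat\beta-\beta\|_\infty\le C\sqrt{\frac{\log m}{np}}$$

*with probability $1-O(m^{-10})$. On this event it identifies the top $K$ items whenever $np>4C^2\log m/\Delta_K^2$.*

This matches the top-$K$ lower bound of Nguyen and Zhang (2023, Theorem 3.4), so hiding the abilities costs only a constant factor. For fixed $B$, the sampling conditions are also weaker than those of the following non-private guarantees. The two middle rows take $m$ to be at most polynomial in $n$.

| Estimator | Conditions | Entrywise error |
|---|---|---|
| Nguyen and Zhang (2023) | $mp\gtrsim\log n$, $np^2\gtrsim\log m$ | $\sqrt{\log m/(np)}$ |
| Yang and Ma (2024) | $mp\ge2$, $np\gtrsim\log^3n$ | $\sqrt{\log n/(np)}$ |
| Yang and Ma (2026) | $mp\ge2$, $np\gtrsim\log n$ | $\sqrt{\log^3m/(np)}$ |
| Theorem 3.2 | $mp\ge1$, $np\gtrsim\log m$ | $\sqrt{\log m/(np)}$ |

Our constants are much larger than theirs. Algorithm 1 establishes what is statistically possible, and we do not propose it for practical use.

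### 3.3 Lower Bound

The next theorem applies to every release and every sampling rate. Write $P^Z_{\theta,\beta}$ for the law of $Z$.

**Theorem 3.3.** *There are constants $a,C,C'>0$ such that every $(\epsilon,\delta)$-person-free release satisfies*

$$\mathrm{TV}\big(P^Z_{\theta,\beta},P^Z_{\theta',\beta'}\big)\le 6m\,e^{Cnp}(\epsilon+\delta)^{a}$$

*for all $\theta,\theta'\in\Theta$ and $\beta,\beta'\in\frac12\mathcal B$. In particular, if $np\ge\log m$ and $\epsilon+\delta\le e^{-C'np}$, this distance is at most $e^{-np}$.*

In the latter case, any estimator based on $Z$ has entrywise error at least $B/2$, with probability at least $(1-e^{-np})/2$, at one of the points $\pm(B/2,-B/2,0,\dots,0)$. Thus the optimal rate is available at level $e^{-cnp}$, while even consistency fails at level $e^{-C'np}$. Allowing $\delta>0$ does not change the order of the exponent.

The case $\epsilon=\delta=0$ shows that exactly person-free calibration is impossible. There is a classical parallel. Dantzig (1940) showed that no useful fixed-sample test for a normal mean has power independent of the variance, and Stein (1945) obtained one by allowing an unbounded second sample. Our proof uses analytic continuation, a tool brought to nuisance parameter problems by Linnik (1968). The probability of an event is a rational function of the exponentiated difficulties, and its poles move with the abilities. Two such functions can nearly agree only if both are nearly constant.

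## 4 THE PRIVATE AND PERSON-FREE ALGORITHM

Definition 2.1 relies on the model and protects abilities. Differential privacy needs no model and protects individual rows. We now obtain both when $p=1$, the setting in which Nguyen and Zhang (2023) present their private algorithm.

A release satisfies $\frac12{\epsilon^*}^2$-concentrated differential privacy (CDP) if changing one row changes its law by at most $\alpha{\epsilon^*}^2/2$ in Rényi divergence of every order $\alpha>1$ (Bun and Steinke, 2016).

We keep Nguyen and Zhang's ideas of sparsifying the item graph and adding discrete Gaussian noise, and we impose a quota on each edge. Fix a graph on $[m]$ with maximum degree at most $d$ and Laplacian spectral gap at least $\lambda_0$, for absolute constants $d$ and $\lambda_0>0$. Such graphs exist for all large $m$ (Alon, 2021), and the complete graph serves for bounded $m$. By Vizing's theorem, the edges split into $d+1$ matchings.

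> **Algorithm 2: The Private Quota Estimator**
>
> **Input:** Complete response data $X$ and privacy level $\epsilon^*$.
>
> 1. Give each matching its own group of $n'=\lfloor n/(d+1)\rfloor$ persons. Set $N=\lfloor\gamma^2n'/(8\log(1/\gamma))\rfloor$.
> 2. For each edge $e=(i,j)$, take the first $N$ persons in its group with $X_{li}\ne X_{lj}$, or all of them if there are fewer. Let $Y_e$ count those with $X_{lj}=1$.
> 3. Add independent $\mathcal N_{\mathbb Z}(0,m/(2{\epsilon^*}^2))$ noise to each $Y_e$, divide by $N$, clip to $[\gamma/2,1-\gamma/2]$, and take the logit.
> 4. Fit the differences $\beta_i-\beta_j$ to these values by least squares subject to $\sum_i\beta_i=0$. Clip the coordinates to $[-B,B]$.

**Theorem 4.1.** *There are constants $c,C>0$ such that, if $p=1$ and $n\ge C\log m$, Algorithm 2 is both $\frac12{\epsilon^*}^2$-CDP and $(e^{-cn},0)$-person-free. With probability $1-O(m^{-10})$,*

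$$\|\hat\beta-\beta\|_\infty\le C\left(\sqrt{\frac{\log m}{n}}+\frac{\sqrt{m\log m}}{n\epsilon^*}\right).$$

The non-private rate is reached once $n\gtrsim m/{\epsilon^*}^2$. The corresponding condition in the supplement of Nguyen and Zhang (2023) is $n\gtrsim m^2/{\epsilon^*}^2$.

## 5 ETHICAL DISCUSSIONS

A person-free release is only as safe as the Rasch model is accurate. If an item behaves differently in different groups, its estimated difficulty can reveal the group. Algorithm 1 is not claimed to be differentially private, or to be secure against an observer who knows who answered which items. The differential privacy of Algorithm 2 holds for arbitrary data.

## 6 CONCLUSION

We have determined how person-free a Rasch calibration can be. The smallest useful privacy parameter is $e^{-\Theta(np)}$, and a parameter of this form is compatible with the optimal entrywise rate and with $\delta=0$. We have not identified the constant in the exponent, and we report no experiments. A practical algorithm for sparse data, ideally one that is also differentially private, remains to be found.

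## A Proofs of the Person-Free Guarantee

### A.1 Preliminaries

**Lemma A.1** (Nacu and Peres, 2005, Theorem 2 and Proposition 21). *Let $I\subset(0,1)$ be a closed interval and let $f:I\to(0,1)$ be real analytic. There is a stopping rule that, for every $x\in I$, turns independent tosses of an $x$-coin into one toss of an $f(x)$-coin. The number $\tau$ of tosses used has exponential tails, uniformly over $I$.*

A *sign* is a random variable with values $\pm1$. Taking $f$ affine gives an *amplifier*, which turns independent signs of mean $w\in[-\frac1{64},\frac1{64}]$ into a sign of mean $32w$. By the tail bound and convexity, there is an absolute constant $H\ge1$ such that

$$\mathbb E\tau\le H,\qquad \mathbb E(1+4x)^\tau\le1+Hx\quad\text{for }0\le x\le 1/H.\tag{2}$$

Set $\eta=1/(8H)$, and fix $k_0\ge2$ with $2(1-\gamma)^{k_0}\le\eta/2$. After forming the queues, the algorithm reads the data only through *requests* to items. We define these in two cases.

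**Large banks, $m\ge2k_0/\eta$.** Put $k=k_0$ and $q=\max\{1,\lfloor\eta mp/(2k)\rfloor\}$, so that $kq\le\eta m/2$. A person is *eligible* if she answered at least $kq$ items. For each eligible person, draw a uniformly random ordered list of $kq$ of her answered items. Expose the first $q$ items on the list, without their responses, and place her in the queue of each. Queues are ordered by person index.

A request to item $i$ removes the next person from its queue. Let $U\ni i$ be her set of exposed items.

- With probability $(|U|-1)/(m-1)$, choose a *partner* $J$ uniformly from $U\setminus\{i\}$ and declare the request *void*.
- Otherwise, expose the next $k-1$ items on her list. Let $J$ be the first of them, and let the block $S$ consist of them and $i$. Read her responses $y\in\{0,1\}^S$ and their sum $r$. The request is void if $r\in\{0,k\}$.

A person serves at most $q$ requests, so her list suffices. No response is read twice.

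**Small banks, $m<2k_0/\eta$.** Put $k=m$. Person $l$ joins the queue of item $i\equiv l\pmod m$ if she answered all items and her responses are not all equal. A request takes the next person, sets $S=[m]$, reads $y$ and $r$, and draws $J$ uniformly from $[m]\setminus\{i\}$. It is never void.

In both cases $k$ is bounded by a constant. The *label* of a request is $(J,S,r)$, or just $J$ if no block was read. The request *involves* the items in its label.

For the analysis, append to the queue of each item $i$ infinitely many independent fictitious persons of ability zero. In a large bank, each has only $i$ exposed, followed by $k-1$ uniformly random other items. In a small bank, each has a complete response vector conditioned to be nonconstant.

The *ideal run* uses these infinite queues. The real algorithm follows it until a fictitious person is needed, and then returns $\perp$. The *history* consists of the queues and everything exposed, read or drawn by the procedures so far. The lemmas below concern the ideal run.

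**Lemma A.2.** *Given any history, requests to item $i$ have the following properties.*

*(a) The partner is uniform on $[m]\setminus\{i\}$. A request is void with probability at most $\eta$, and involves a given $j\ne i$ with probability at most $k/m$.*

*(b) Given also the labels of a fixed number of consecutive requests to $i$, their response patterns are independent. Each has law proportional to $\exp(-\sum_{j\in S}\beta_jy_j)$ on the patterns with sum $r$.*

*(c) Let $a_j=\Pr(\text{not void},J=j,y_i=1,y_j=0)$ for $j\ne i$, and let $a_i=1-\sum_{j\ne i}a_j$. Then $a_j\ge\gamma^2/m$ for at least $3m/4$ indices $j\in[m]$.*

*Moreover, there is a constant $c_0>0$ such that all queues initially contain at least $Q=c_0np$ real persons, with probability at least $1-me^{-Q/4}$.*

*Proof.* Consider a large bank. Given eligibility, the lists are independent uniform lists of distinct items, independent of the potential responses. Given the history, the rest of a person's list is therefore uniform outside $U$, and her unread responses follow (1). These variables are independent across persons.

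An item $j\notin U$ becomes the partner with probability $\frac{m-|U|}{m-1}\cdot\frac1{m-|U|}=\frac1{m-1}$, and is involved with probability $\frac{k-1}{m-1}\le\frac km$. For $j\in U\setminus\{i\}$, both probabilities are $\frac1{m-1}$. The probability of a void request is at most $kq/m+2(1-\gamma)^k\le\eta$. This proves (a).

Requests to one item go to distinct persons, and conditioning on $r$ cancels the factor $e^{r\theta_l}$ in the likelihood. This proves (b). For (c), we have $a_j\ge\gamma^2/(m-1)$ outside $U$, and $|U|\le m/4$.

In a small bank, (a) is immediate and (b) follows in the same way. Both orders of disagreement between $i$ and $J$ have probability at least $\gamma^2$, which gives (c) for every index.

It remains to bound the queue lengths. In a large bank, each person joins a given queue independently with probability $\Pr(\text{eligible})\,q/m$, and $q/m\ge\eta p/(4k)$. If $\eta mp\ge2k$, then $kq\le\lfloor mp\rfloor$, so eligibility has probability at least $1/2$. Otherwise $q=1$, and $mp\ge1$ makes this probability at least $\Pr(\mathrm{Bin}(m,1/m)=k)\ge k^{-k}/e$.

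In a small bank, $m$ is bounded, and each of at least $\lfloor n/m\rfloor$ persons joins independently with probability at least $m^{-m}\gamma^2$. In all cases the mean length is at least $2c_0np$ for a constant $c_0$. Chernoff's bound and a union bound finish the proof. ∎

### A.2 The Pilot Estimate

Start from $\pi^{(0)}=\mathbf 1$. In each round $t=1,\dots,T$, make $n_1$ requests to each item $i$ in turn and set

$$\pi_i^{(t)}=\pi_i^{(t-1)}+\frac1{n_1}\sum_{\text{non-void requests}}\Big[\pi_J^{(t-1)}y_J(1-y_i)-\pi_i^{(t-1)}y_i(1-y_J)\Big].$$

This is a version of the spectral power iteration that uses fresh data at every step. Clip $\pi^{(T)}$ to $[e^{-2B-1},e^{2B+1}]$, take logarithms, and subtract their mean to obtain $b$. We always have $\sum_ib_i=0$ and $\|b\|_\infty\le4B+2$.

A relative error bound requires us to control how badly the pilot fails, as well as how often.

**Lemma A.3.** *For each $\zeta\in(0,1]$ there are $T$ and $c_3>0$, depending on $\zeta$ and $B$, such that the number $s$ of items with $|\beta_i-b_i|>\zeta$ satisfies*

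$$\Pr(s\ge1)\le 2mTe^{-c_3n_1},\qquad \mathbb E\,e^{c_3n_1s}\le\exp\big(2mTe^{-c_3n_1}\big).$$

*Proof.* By induction, $0\le\pi_i^{(t)}\le2^t$. Put $g_i^{(t)}=e^{-\beta_i}\pi_i^{(t)}$. By Lemma A.2(b), the contribution of one request to the sum has conditional mean $e^{\beta_i}\sum_ja_j(g_j^{(t-1)}-g_i^{(t-1)})$. Hence

$$g^{(t)}=M^{(t)}g^{(t-1)}+\nu^{(t)}.$$

Here each row of the random matrix $M^{(t)}$ is an average of probability vectors from Lemma A.2(c). Each $\nu_i^{(t)}$ is an average of $n_1$ martingale differences bounded by $2^{T+1}e^B$.

Any two of these probability vectors share mass at least $\gamma^2/2$. So $M^{(t)}$ contracts $\operatorname{osc}(g)=\max g-\min g$ by a factor $1-\gamma^2/2$. Its off-diagonal entries are at most $1/(m-1)$, so its column sums are at most 2.

Choose $T$ with $(1-\gamma^2/2)^Te^B\le\zeta e^{-B}/8$, and let $\xi=\zeta e^{-B}/(16T)$. Let $W$ count the pairs $(t,i)$ with $|\nu_i^{(t)}|>\xi$. By Azuma's inequality, each pair is counted with probability at most $2e^{-c'n_1}$, given the history before its requests. Therefore

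$$\Pr(W\ge1)\le2mTe^{-c'n_1},\qquad \mathbb E\,e^{c'n_1W/2}\le(1+2e^{-c'n_1/2})^{mT}.$$

It now suffices to show that $s\le CW$, where $C$ may depend on $\zeta$.

Let $\bar g$ be the result of the same recursion, with the same matrices, after the $W$ large noise terms are replaced by zero. Then

$$\operatorname{osc}(\bar g)\le\zeta e^{-B}/4,\qquad e^{-B}/2\le\bar g_i\le2e^B,\qquad\|g^{(T)}-\bar g\|_1\le CW.$$

In particular, $\operatorname{osc}(\log\bar g)\le\zeta/2$. The numbers $e^{\beta_i}\bar g_i$ lie in the clipping range, and the clipped logarithm is Lipschitz. Consequently $b-\beta$ is the sum of the centered vector $\log\bar g$, whose entries are at most $\zeta/2$ in absolute value, and a vector of $\ell_1$ norm at most $C'W$. Thus $s\le2C'W/\zeta$. ∎

### A.3 The Recursive Sampler

Let $\rho\in(0,1/k]$ be a small constant, chosen below, and put $n_0=\lceil\rho^{-3}\rceil$. Define

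$$u_j=\beta_j-b_j,\qquad w_j=u_j/\rho,\qquad v_j=32w_j.$$

Our goal is to generate signs of mean exactly $w_i$, which the amplifier turns into signs of mean $v_i$. The algorithm does not know these numbers and treats them as variables.

For a power series $f=\sum_\alpha f_\alpha v^\alpha$ in $v_1,\dots,v_m$, let

$$\|f\|=\sum_\alpha|f_\alpha|\,2^{|\alpha|}.$$

The series of finite norm form a commutative Banach algebra, in which $\|w_j\|=1/16$ and $\|u_j\|=\rho/16$. Identities in this algebra remain true on substituting numbers with $|v_j|\le2$. In this subsection, $O(\cdot)$ refers to this norm, with constants independent of $\rho$.

**A bounded function close to the identity.** Write $\arcsin x=\sum_d\mu_dx^d$, where $\mu_d\ge0$ and $\sum_d\mu_d=\pi/2$. Define the trigonometric polynomial

$$h(x)=\frac14\sum_{d\le L}\mu_d\sin^d(4x).$$

On the real line, $|h|\le\pi/8<1/2$. If $\ell$ is a linear form with $\|\ell\|\le1/8$, then $\|\sin4\ell\|\le\sinh\frac12<0.53$. The untruncated series thus converges in the algebra. Its sum is $\ell$, since the two agree near the origin. Fix $L$ with $\frac\pi8(0.53)^L\le\eta/2$. Then

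$$\|h(\ell)-\ell\|\le\eta/2.\tag{3}$$

**A batch of requests.** Make $n_0$ requests to item $i$. For a non-void request, let $P_u$ be the law in Lemma A.2(b) with $\beta=b+u$. Define

$$D=\frac{y_J(1-y_i)}{P_0(y_J=1,y_i=0)}-\frac{y_i(1-y_J)}{P_0(y_i=1,y_J=0)}.$$

Since $1\le r\le k-1$ and $b$ is bounded, $|D|$ is bounded by a constant. With $\kappa=(m-1)/m$, put

$$\bar D=\frac{\kappa}{n_0\rho}\sum_{\text{non-void requests}}D,\qquad \ell=\frac\kappa{n_0}\sum_{\text{all requests}}(w_i-w_J).$$

Since $\sum_jw_j=0$ at the true parameter, Lemma A.2(a) gives

$$\mathbb E[\ell\mid\text{history before the batch}]=w_i.\tag{4}$$

Let $\Phi$ be the expectation of $h(\bar D)$ when the patterns are drawn independently from their laws $P_u$. Set $R=\ell-\Phi$. As a function of the variables, $R$ is determined by $b$ and the labels, so it is known to the algorithm.

**Lemma A.4.** *If $\rho$ is a sufficiently small constant, then $R$ is a real power series with*

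$$\|R\|\le\eta+\frac{\#\{\text{void requests}\}}{8n_0}.$$

*Hence $\|R\|\le1/2$ always, and $\mathbb E\|R\|\le2\eta=1/(4H)$ given any history before the batch.*

*Proof.* We have

$$\frac{P_u(y)}{P_0(y)}=\frac{e^{-\langle u,y\rangle}}{\sum_{y'}P_0(y')e^{-\langle u,y'\rangle}}.$$

Since $\|\langle u,y\rangle\|\le k\rho/16\le1/16$, the denominator is invertible in the algebra and the ratio is $1+O(\rho)$. In particular, $\Phi$ is a real series of finite norm. Exchanging coordinates $i$ and $J$ of the pattern gives

$$\mathbb E_uD=(e^{u_i-u_J}-1)\,\frac{P_u(y_i=1,y_J=0)}{P_0(y_i=1,y_J=0)}=\rho(w_i-w_J)+O(\rho^2).$$

Let $|\omega|\le4L$. Using $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$ and $(n_0\rho)^{-2}\le\rho/n_0$, we get

$$\mathbb E_u\exp\Big(\frac{\mathrm i\omega\kappa D}{n_0\rho}\Big)=1+\frac{\mathrm i\omega\kappa}{n_0}(w_i-w_J)+O\Big(\frac\rho{n_0}\Big)=\exp\Big(\frac{\mathrm i\omega\kappa}{n_0}(w_i-w_J)\Big)+O\Big(\frac\rho{n_0}\Big).$$

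Each such factor has norm $1+O(1/n_0)$. Multiplying over the non-void requests and telescoping yields

$$\mathbb E_ue^{\mathrm i\omega\bar D}=e^{\mathrm i\omega\ell'}+O(\rho),$$

where $\ell'$ is the part of $\ell$ contributed by those requests.

The function $h$ is a fixed linear combination of these exponentials, so $\Phi=h(\ell')+O(\rho)$. Since $\|\ell'\|\le1/8$, inequality (3) gives $\|\Phi-\ell'\|\le\eta$ for small $\rho$. Each void request contributes at most $1/(8n_0)$ to $\|\ell-\ell'\|$. The bound on the expectation follows from Lemma A.2(a). ∎

**The procedures.** We define three procedures, of which the first two call each other.

$\mathsf{Mix}(x,f)$ takes a real number $x$ and a real series $f$ with $|x|+\|f\|\le1$. It chooses one of the following alternatives.

- With probability $|x|$, return $\operatorname{sgn}x$.
- With probability $|f_\alpha|$, for each $\alpha$, select the monomial $v^\alpha$. For every $j$, run the amplifier $\alpha_j$ times on fresh calls of $\mathsf{Coin}(j)$. Return $\operatorname{sgn}f_\alpha$ times the product of the results.
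- With the remaining probability, return a fair sign.

If each call of $\mathsf{Coin}(j)$ that can occur has conditional mean $w_j\in[-\frac1{64},\frac1{64}]$ given the history, then each amplifier receives independent inputs. In that case $\mathsf{Mix}(x,f)$ has mean $x+f(v)$, and by (2) it makes at most $H\|f\|$ direct calls of $\mathsf{Coin}$ in expectation.

$\mathsf{Coin}(i)$ makes a batch of $n_0$ requests to $i$ and returns $\mathsf{Mix}(h(\bar D),R)$.

$\mathsf{Entry}(t,i)$ forms the series $\psi(u_i)=\tanh((\vartheta_t-b_i-u_i)/2)$. It returns 1 if $\mathsf{Mix}(\psi(0),\psi-\psi(0))$ returns $+1$, and returns 0 otherwise.

The number $|\psi(0)|$ is bounded away from 1. Since $\tanh$ is bounded on a strip around the real axis, Cauchy's estimates give $\psi-\psi(0)=O(\rho)$. We fix $\rho$ small enough for this last call to be valid and for Lemma A.4 to hold. We then run the pilot with $\zeta=\rho/64$.

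### A.4 Correctness and Consumption

Call item $i$ *good* if $|w_i|\le1/64$, and *bad* otherwise. There are $s$ bad items. Let $G_{ti}$ be the Bernoulli law with mean $\sigma(\vartheta_t-\beta_i)$.

**Lemma A.5.** *There is a constant $C_2$ such that, for every good item $i$, every $o\in\{0,1\}$ and every history after the pilot,*

$$\big|\Pr(\mathsf{Entry}(t,i)\text{ halts and returns }o\mid\text{history})-G_{ti}(o)\big|\le C_2s/m.$$

*In particular, if $s=0$, the procedure halts almost surely and is exact.*

*Proof.* For good items we define auxiliary procedures $\mathsf{Coin}_d$, which know the true parameters and may *intervene*. The procedure $\mathsf{Coin}_0(i)$ intervenes by returning an independent sign of mean $w_i$.

For $d\ge1$, $\mathsf{Coin}_d(i)$ makes the usual batch of requests. If the batch involves a bad item, it intervenes by taking a fair sign as its tentative output. Otherwise it computes a tentative output as $\mathsf{Coin}(i)$ does, using $\mathsf{Coin}_{d-1}$ for subcalls. Let $\tilde w$ be the mean of the tentative output given the history at the start of the call. By maximal coupling, a final intervention of probability $|\tilde w-w_i|/2$ makes the mean exactly $w_i$.

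Let $F$ be the event that the batch involves a bad item. It is determined by the labels, and $\Pr(F)\le n_0ks/m$. Outside $F$, all subcalls are exact. By Lemma A.2(b), the tentative output then has mean $\Phi+R=\ell$ given the labels. Equation (4) gives

$$|\tilde w-w_i|=|\mathbb E[\ell\,\mathbf 1_F]|\le\frac{2(5B+2)}{\rho}\cdot\frac{n_0ks}m.$$

Let $\iota_d$ be the supremum, over good items and histories with the given pilot, of the expected total number of interventions in $\mathsf{Coin}_d$. The expected number of direct subcalls is at most $H\,\mathbb E\|R\|\le1/4$. Hence $\iota_d\le Cs/m+\iota_{d-1}/4$, and so $\iota_d\le2Cs/m+4^{-d}$.

When run with $\mathsf{Coin}_d$, the procedure $\mathsf{Entry}(t,i)$ has exactly the law $G_{ti}$. Under the natural coupling, it agrees with the original procedure unless an intervention occurs. This has probability at most $H\iota_d$. Let $d\to\infty$. ∎

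The next lemma bounds the consumption of each queue conditionally on the *entire* output.

**Lemma A.6.** *There are constants $\lambda,C_3>0$ with the following property. Fix an item $j$, and let $V_j$ count all calls of $\mathsf{Coin}(j)$ made in generating $\tilde X$. If $s=0$, then for every $x\in\{0,1\}^{N\times m}$,*

$$\mathbb E\big[\mathbf 1\{\tilde X=x\}\,e^{\lambda V_j}\mid\text{history at the end of the pilot}\big]\le G_{\vartheta,\beta}(x)\,e^{C_3N}.$$

*Proof.* Put $z=1/H$, $z'=\min\{z,n_0k/m\}$ and $e^\lambda=1+z/4$. The *excess* of a procedure is the supremum over histories of $\mathbb E[e^{\lambda V}-1]$, where $V$ counts the calls of $\mathsf{Coin}(j)$ within it, including itself.

Suppose that successive procedures have excesses at most $z_1,z_2,\dots$. Suppose also that their outputs $O_1,O_2,\dots$ have fixed conditional laws $p_1,p_2,\dots$, with all masses at least $p_*$. Since $\mathbf 1\{O=o\}e^{\lambda V}\le\mathbf 1\{O=o\}+e^{\lambda V}-1$, successive conditioning gives, for every fixed finite string $(o_r)$,

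$$\mathbb E\prod_r\mathbf 1\{O_r=o_r\}e^{\lambda V^{(r)}}\le\prod_rp_r(o_r)\Big(1+\frac{z_r}{p_*}\Big).\tag{5}$$

We claim that $\mathsf{Coin}_d(j)$ has excess at most $z$, and that $\mathsf{Coin}_d(i)$ has excess at most $z'$ for $i\ne j$. Calls of $\mathsf{Coin}_0$ are not counted, so this holds for $d=0$. Assume it holds for $d-1$.

Sum (5), with $p_*=1/4$, over the input strings at which the amplifier stops. By (2), amplifying item $j$ has excess at most $Hz$, and amplifying any other item has excess at most $Hz'$. We have $(1+y)^{|\alpha|}-1\le2^{|\alpha|}y$ for $y\in[0,1]$. So $\mathsf{Mix}(\cdot,f)$ has excess at most $Hz\|f\|$, and at most $Hz'\|f\|$ if $v_j$ does not appear in $f$.

By Lemma A.4, the subcalls of any $\mathsf{Coin}_d(i)$ therefore have combined excess at most $z/4$. For $i=j$, the total excess is at most $(1+z/4)^2-1\le z$. For $i\ne j$, the batch involves $j$ with probability at most $n_0k/m$, so the excess is at most

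$$\min\Big\{\frac z4,\ \frac{z'}4+\frac{n_0k}{2m}\Big\}\le z'.$$

This proves the claim. When $s=0$, $\mathsf{Coin}_d$ and $\mathsf{Coin}$ agree with probability at least $1-4^{-d}$. The claim passes to $\mathsf{Coin}$ by Fatou's lemma.

The series used by $\mathsf{Entry}(t,i)$ contains only $v_i$. Its excess is thus at most 1 if $i=j$, and at most $Hn_0k/m$ otherwise. Applying (5) to the $Nm$ entries with $p_*=\gamma$ proves the lemma with $C_3=(1+Hn_0k)/\gamma$. ∎

### A.5 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Put $n_1=\lfloor Q/(2T)\rfloor$ and $C_4=\log(1/\gamma)+C_2/\gamma$. Choose $c_1$ so small that

$$C_4N\le c_3n_1,\qquad C_3N\le\lambda Q/(4n_0).$$

The real algorithm always halts, because every call of $\mathsf{Coin}$ consumes part of a finite queue. It returns a matrix $x$ only if the ideal run does.

For the upper bound, condition on the history at the end of the pilot. By Lemma A.5, an entry of a good item takes its prescribed value with conditional probability at most $G_{ti}(x_{ti})(1+C_2s/(\gamma m))$. For each of the $Ns$ entries of bad items, we use the bound $1\le G_{ti}(x_{ti})/\gamma$. Multiplying these bounds and applying Lemma A.3,

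$$\Pr(\tilde X=x)\le G_{\vartheta,\beta}(x)\,\mathbb E\,e^{C_4Ns}\le G_{\vartheta,\beta}(x)\exp\big(2mTe^{-c_3n_1}\big).$$

For the lower bound, consider the event that $s=0$ and all queues started with at least $Q$ real persons. It is determined at the end of the pilot. On this event, the ideal run returns $x$ with conditional probability exactly $G_{\vartheta,\beta}(x)$.

The pilot takes at most $Q/2$ persons from each queue, so the real algorithm follows the ideal run unless $V_j>Q/(2n_0)$ for some $j$. By Lemma A.6 and Markov's inequality, the probability that this happens *and* the ideal run returns $x$ is at most $G_{\vartheta,\beta}(x)\,me^{-\lambda Q/(4n_0)}$. Lemmas A.2 and A.3 now give

$$\frac{\Pr(\tilde X=x)}{G_{\vartheta,\beta}(x)}\ge1-me^{-Q/4}-2mTe^{-c_3n_1}-me^{-\lambda Q/(4n_0)}.$$

Both $Q$ and $n_1$ are of order $np$. Taking $C_1$ large absorbs the factors of $m$. ∎

*Proof of Theorem 3.2.* Run Algorithm 1 with $\vartheta=0$, and put $\epsilon=e^{-c_2np/2}$, which we may assume is at most $1/4$. Summing Theorem 3.1 over $x$ gives $\Pr(\tilde X=\perp)\le\epsilon^2$.

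Independently with probability $\epsilon$, replace the output by $\perp$. The probability of $\perp$ now lies in $[\epsilon,\epsilon+\epsilon^2]$ for all parameters. The probability of any matrix varies with $\theta$ by a factor of at most $(1+\epsilon^2)/(1-\epsilon^2)\le1+\epsilon$. The result, and every function of it, is therefore $(\epsilon,0)$-person-free.

On $\perp$, set $\hat\beta=0$. Otherwise, clip the mean of column $i$ to $[\gamma,1-\gamma]$ and let $\hat\beta_i$ be minus its logit. Under $G_{0,\beta}$, Hoeffding's inequality and a union bound give the stated error with probability $1-O(m^{-10})$. By Theorem 3.1, the true failure probability is at most twice the failure probability under $G_{0,\beta}$, plus $2\epsilon=O(m^{-10})$. An entrywise error below $\Delta_K/2$ preserves the top $K$ set. ∎

## B Proof of the Lower Bound

*Proof of Theorem 3.3.* Put $\Delta=\epsilon+\delta$, and assume $\Delta\le1$, as there is otherwise nothing to prove. By Definition 2.1, changing the abilities changes the probability of any event by at most $1-e^{-\epsilon}+\delta\le\Delta$. Fix an event $E$.

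First suppose that $\beta$ and $\beta'$ differ in only two coordinates, say the first two. Both then lie on a path

$$\beta(t)=(\mu+t,\ \mu-t,\ \beta_3,\dots,\beta_m),\qquad|t|\le B/2,$$

with $|\mu|\le B/2$. The path stays in $\mathcal B$. Let $z=e^t$, which ranges over $I=[e^{-B/2},e^{B/2}]$.

For $h\in\{0,B/2\}$, let $f_h(z)$ be the probability of $\{Z\in E\}$ when the item parameters are $\beta(t)$ and all abilities equal $\mu+h$. The first two items have success probabilities

$$q_1=\frac{e^h}{z+e^h},\qquad q_2=\frac z{z+e^{-h}}.$$

The function $f_h$ is a combination of the likelihoods of the possible data matrices, with fixed coefficients in $[0,1]$. It is therefore rational in $z$ and finite at infinity. Its only possible poles are $-e^{\pm h}$. For complex $z$,

$$|f_h(z)|\le\prod_{i=1}^2\big(1-p+p|q_i|+p|1-q_i|\big)^n\le\exp\big(2np(|q_1|+|q_2|)\big).\tag{6}$$

Let $\Gamma$ be the circle about $-1$ of radius $r=(1-e^{-B/2})/2$. It separates $-1$ from $-e^{\pm B/2}$ and from $I$. Remove from the Riemann sphere the segment $I$ and small closed discs about the three points $-1,-e^{\pm B/2}$. Choose the discs disjoint from each other, from $I$ and from $\Gamma$. The remaining domain $\Omega$ depends only on $B$.

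By (6), $|f_0-f_{B/2}|\le2e^{Cnp}$ on $\Omega$. On $I$, the same difference is at most $\Delta$. Let $\omega(z)$ be the harmonic measure of $I$ in $\Omega$. The two-constants theorem (Ransford, 1995, Section 4.3) gives

$$|f_0(z)-f_{B/2}(z)|\le\Delta^{\omega(z)}(2e^{Cnp})^{1-\omega(z)}.$$

Put $a=\min_\Gamma\omega\in(0,1)$. Then $|f_0-f_{B/2}|\le2e^{Cnp}\Delta^a$ on $\Gamma$.

Now $f_0$ is holomorphic outside $\Gamma$, including at infinity, and $f_{B/2}$ is holomorphic inside $\Gamma$. For $z\in I$, Cauchy's formula gives

$$f_0(z)-f_0(\infty)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{f_0(\xi)-f_{B/2}(\xi)}{z-\xi}\,d\xi.$$

Since $|z-\xi|\ge1-r\ge r$, the right side has modulus at most $2e^{Cnp}\Delta^a$. So $f_0$ varies by at most $4e^{Cnp}\Delta^a$ over $I$. Changing the abilities from $\mu\mathbf 1$ to $\theta$ at both endpoints adds at most $2\Delta$. Hence

$$\big|\Pr\nolimits_{\theta,\beta}(Z\in E)-\Pr\nolimits_{\theta,\beta'}(Z\in E)\big|\le6e^{Cnp}\Delta^a.$$

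For general $\beta,\beta'\in\frac12\mathcal B$, choose one coordinate above its target and one below. Move them toward their targets by equal amounts until one arrives. At most $m-1$ such moves lead from $\beta$ to $\beta'$ within $\frac12\mathcal B$. Summing the bounds, and finally changing $\theta$ to $\theta'$, proves the first claim.

If $np\ge\log m$, then $6m\le e^{4np}$. The second claim follows with $C'=(C+5)/a$. ∎

## C Proof for the Private Algorithm

We use two facts from Canonne et al. (2020). Adding $\mathcal N_{\mathbb Z}(0,\varsigma^2)$ noise to an integer query of sensitivity one gives $1/(2\varsigma^2)$-CDP. This noise is also centered and sub-Gaussian with variance proxy $\varsigma^2$.

*Proof of Theorem 4.1.* **Differential privacy.** A person affects only the edges of one matching, of which there are at most $m/2$. For such an edge $e=(i,j)$, list the values $X_{lj}$ of the *other* disagreeing persons in her group, and pad the list with zeros. Whatever her responses, $Y_e$ is the sum of the first $N-1$ listed values and one further value in $\{0,1\}$. So $Y_e$ changes by at most one. Rényi divergences add over the independent noises, giving a CDP parameter of at most $\frac m2\cdot{\epsilon^*}^2/m$.

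**Person-freeness.** The counts $Y_e$ use disjoint entries of $X$, so they are independent. Each person disagrees on an edge with probability at least $2\gamma^2$, and $N\le\gamma^2n'$. By Chernoff's bound, the quota is missed with probability at most $e^{-\gamma^2n'/4}$.

Given that the quota is met, $Y_e\sim\mathrm{Bin}(N,\sigma(\beta_i-\beta_j))$. Every mass of this binomial law is at least $\gamma^N\ge e^{-\gamma^2n'/8}$. Each mass of $Y_e$ is therefore within a factor $1\pm e^{-\gamma^2n'/8}$ of the binomial one.

There are at most $dm/2$ edges, and $n\ge C\log m$. So the joint law is pointwise within a factor $1\pm e^{-c'n}$ of a product of binomials that does not depend on $\theta$. Steps 3 and 4 are post-processing.

**Accuracy.** At the cost of doubling failure probabilities, we may work under the product of binomials. Let $\xi_e$ be the noisy count divided by $N$, minus $\sigma(\beta_i-\beta_j)$. The $\xi_e$ are independent, centered and sub-Gaussian with variance proxy

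$$s^2=\frac1{4N}+\frac m{2{\epsilon^*}^2N^2}.$$

The clipped logit is Lipschitz, and is smooth on a neighborhood of $[\gamma,1-\gamma]$. Step 3 therefore returns $\beta_i-\beta_j+\kappa_e\xi_e+O(\xi_e^2)$, with bounded deterministic coefficients $\kappa_e$.

Let $\nabla$ be the oriented incidence matrix and let $\mathcal L=\nabla^\top\nabla$. Least squares applies $F=\mathcal L^+\nabla^\top$, and $F\nabla\beta=\beta$. Row $i$ of $F$ satisfies $\|F_i\|_2^2=\mathcal L^+_{ii}\le1/\lambda_0$ and

$$\|F_i\|_1\le d\int_0^\infty\big\|e^{-t\mathcal L}\mathbf e_i-\tfrac1m\mathbf 1\big\|_1\,dt\le d\int_0^\infty\min\{2,\sqrt m\,e^{-\lambda_0t}\}\,dt\le C\log m.$$

The linear error $\sum_eF_{ie}\kappa_e\xi_e$ is thus $O(s\sqrt{\log m})$ with probability at least $1-m^{-11}$.

For the quadratic error, we have $\mathbb E\exp(\xi_e^2/(4s^2))\le\sqrt2$ and $\sqrt{\lambda_0}|F_{ie}|\le1$. Independence and Jensen's inequality give

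$$\mathbb E\exp\Big(\frac{\sqrt{\lambda_0}}{4s^2}\sum_e|F_{ie}|\xi_e^2\Big)\le2^{\sqrt{\lambda_0}\|F_i\|_1/2}\le m^{C}.$$

So the quadratic error is $O(s^2\log m)$ with probability at least $1-m^{-11}$.

A union bound over $i$ gives an entrywise error of $O(s\sqrt{\log m}+s^2\log m)$. The final clipping does not increase the error and caps it at $2B$, so the second term can be absorbed into the first. Since $N$ is of order $n$, this is the stated bound. ∎
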